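\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}

\begin{document}

\title{On the Tensorization of Reverse Chernoff--Cram\'er Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Chernoff--Cram\'er bound for a sum of independent random variables is computed one summand at a time. We prove that its accuracy can also be checked one summand at a time. Suppose that for each summand the bound never exceeds $Kp\log(e/p)$, where $p$ is the true tail probability. Then for every sum with non-negative weights it never exceeds $CKp\log(e/p)$, where $C$ is an absolute constant. The number of summands, the weights and the threshold are arbitrary, and nothing else is assumed about the distributions. More generally, for an arbitrary function in place of $Kp\log(e/p)$, we find the optimal conclusion for the sum, up to a constant. This identifies exactly which reverse Chernoff--Cram\'er bounds are inherited by sums. In particular, the Chernoff exponent is asymptotically exact for all weighted sums of copies of a random variable if and only if it is so for that one variable. We treat the classical distributions and give applications to extreme values, half-space depth and signal identification.
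\end{abstract}

\section{Introduction}\label{sec:intro}

Tail estimates for sums of independent random variables are used throughout probability, statistics and machine learning. Most of them descend from one inequality \cite{cramer,chernoff}.

\begin{Proposition}[Chernoff--Cram\'er bound]\label{pr:chernoff}
Let $X$ be a real random variable and $\phi_X(t)=\bbE e^{tX}\in(0,\infty]$. For every $x\in\bbR$,
\[
G_X(x):=\bbP(X\ge x)\ \le\ B_X(x):=\inf_{t\ge0}\phi_X(t)e^{-tx}.
\]
\end{Proposition}

We write $I_X=-\log B_X$ for the Chernoff exponent. The bound is easy to use because moment generating functions multiply. Lower bounds have had no comparable rule, and the known ones are mostly of two kinds.

Results of the first kind keep the exact exponent but restrict the regime. They include the limit theorems of Cram\'er, Chernoff, and Bahadur and Ranga Rao \cite{cramer,chernoff,bahadur}, the estimates of Jain and Pruitt \cite{jain} for non-decreasing random walks, and the expansions of Talagrand \cite{talagrand95} and Fan, Grama and Liu \cite{fan}, which assume boundedness or Bernstein's condition and a limited range of $x$. Ma\"ida, Najim and P\'ech\'e \cite{maida} proved a large deviation principle for weighted sums whose weights have a limiting distribution and some outliers. They assume that a single summand satisfies a large deviation principle with a convex rate function.

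Results of the second kind hold for all thresholds but lose a constant factor in $x$ or in the exponent \cite{gluskin,latala,hitczenko,klass}. For arbitrary i.i.d.\ summands, Hahn and Klass \cite{hahn} determined the tail probability up to a square. Zhang and Zhou \cite{zhang} called for easy-to-use and sharp lower tail bounds for generic random variables. They showed that two-sided sub-Gaussian and sub-exponential assumptions on the summands give two-sided bounds for the sum, and they treated many classical families individually. Their lower bounds also lose a constant factor in the exponent.

The approach of \cite{zhang} suggests a general question. \emph{If the Chernoff--Cram\'er bound is known to be accurate for each summand, how accurate is it for the sum?} Multiplying $n$ one-dimensional estimates loses a factor that is exponential in $n$. We prove that the losses do not accumulate. For independent $X_1,\dots,X_n$ and $S=\sum_j u_jX_j$ with $u_j\ge0$,
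\[
B_{X_j}\le K\,G_{X_j}\log\frac{e}{G_{X_j}}\ \text{ for all }j
\qquad\Longrightarrow\qquad
B_S\le CK\,G_S\log\frac{e}{G_S},
\]
where $C$ is an absolute constant. The paper contains the following results.
\begin{itemize}[leftmargin=*]
\item Section \ref{sec:generic} answers the question for an arbitrary hypothesis $B_{X_j}\le\Psi(G_{X_j})$. The sum satisfies $B_S\le C_\Psi\Psi^*(G_S)$ for an explicit envelope $\Psi^*$, and this envelope is optimal.
\item Section \ref{sec:sums} shows that a lower bound of the form $G\ge ae^{-AI}$ with $A>1$ passes to sums with the same $A$. It also characterizes the distributions whose weighted sums all have an asymptotically exact Chernoff exponent.
\item Section \ref{sec:examples} checks the hypothesis for gamma, beta, uniform, chi-square, Bernoulli and Poisson variables, among others.
\item Section \ref{sec:applications} treats expected maxima, the half-space depth of product measures, and signal identification.
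\end{itemize}

\section{Generic Reverse Chernoff--Cram\'er Bounds}\label{sec:generic}

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $a_+=a\vee0$. The letters $C,c$ denote positive absolute constants that may change from line to line. Known facts are stated as propositions. Put
\[
\rho(p)=p\log(e/p),\qquad \rho(0)=0.
\]
This function increases on $[0,1]$ and satisfies $p\le\rho(p)\le2\sqrt p$.

A \emph{gauge} is a non-decreasing function $\Psi:[0,1]\to[0,1]$ such that $\Psi(p)\ge p$ and $\Psi(p)\to0$ as $p\to0$. We say that $X$ \emph{has gauge} $\Psi$ if it satisfies the reverse Chernoff--Cram\'er bound
\[
B_X(y)\le\Psi(G_X(y)),\qquad\forall y\in\bbR.
\]
In that case $uX+b$ has gauge $\Psi$ for all $u\ge0$ and $b\in\bbR$. The \emph{envelope} of $\Psi$ is given by $\Psi^*(0)=0$ and, for $p>0$,
\[
\Psi^*(p)=\rho(p)\sup_{p\le q\le1}\frac{\Psi(q)}{\rho(q)}
=\sup_{0<q\le1}\Psi(q)\Big(1\wedge\frac{\rho(p)}{\rho(q)}\Big).
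\]
The second expression shows that $\Psi^*$ is a gauge and that $\Psi^*\ge\Psi\vee\rho$. The first shows that $\Psi^*/\rho$ is non-increasing, so $\Psi^*$ is continuous. If $\Psi/\rho$ is non-increasing, then $\Psi^*=\Psi$.

\begin{Theorem}[Tensorization: Arbitrary gauge]\label{th:main}
Let $X_1,\dots,X_n$ be independent random variables with gauge $\Psi$, let $u_1,\dots,u_n\ge0$, and let $S=\sum_ju_jX_j$. Then
\begin{equation}\label{eq:main}
B_S(x)\le C_\Psi\,\Psi^*\big(\bbP(S\ge x)\big),\qquad\forall x\in\bbR.
\end{equation}
One may take $C_\Psi=C/p_0^2$, where $p_0=\sup\{p:\Psi(p)\le1/6\}\in(0,1/6]$.
\end{Theorem}

The smallest possible order of an envelope is $\rho$. At this order the constant is absolute. Let $D(X)\in[1,\infty]$ be the least $K\ge1$ such that $B_X\le K\rho(G_X)$ everywhere.

\begin{Theorem}[Tensorization: Absolute constant]\label{th:defect}
For all independent $X_1,\dots,X_n$ and all $u_1,\dots,u_n\ge0$, the sum $S=\sum_ju_jX_j$ satisfies
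\[
D(S)\le C\max_{1\le j\le n}D(X_j).
\]
Consequently, if $D(X_j)\le K$ for every $j$, then
\begin{equation}\label{eq:explicit}
\frac{c\,e^{-I_S(x)}}{K\,(1+I_S(x)+\log K)}\le\bbP(S\ge x)\le e^{-I_S(x)},\qquad\forall x\in\bbR.
\end{equation}
\end{Theorem}

The envelope cannot be improved, for any gauge and at any probability level.

\begin{Theorem}[Optimality of the envelope]\label{th:optimal}
Let $\Psi$ be a gauge and $0<p\le1/2$. There are independent, finitely supported $X_1,\dots,X_n$ with $B_{X_j}\le3\Psi(G_{X_j})$, and a point $x$, such that $S=\sum_jX_j$ satisfies
\[
\bbP(S\ge x)=p,\qquad B_S(x)\ge\Psi^*(p)/20.
\]
\end{Theorem}

Say that $\Psi$ \emph{tensorizes} if for every $K\ge1$ there is $K'$ with the following property: whenever independent summands satisfy $B\le K\Psi(G)$, their sum satisfies $B\le K'\Psi(G)$. The gauge $1\wedge K\Psi$ has envelope at most $K\Psi^*$, so Theorems \ref{th:main} and \ref{th:optimal} give a complete classification.

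\begin{Corollary}\label{cor:class}
A gauge $\Psi$ tensorizes if and only if $\sup_{0<p\le1}\Psi^*(p)/\Psi(p)<\infty$.
\end{Corollary}

For example, $\Psi(p)=p$ does not tensorize, while gauges of order $p\log^\gamma(e/p)$ with $\gamma\ge1$, or $p^\theta$ with $0<\theta<1$, do.

The proofs of Theorems \ref{th:main} and \ref{th:defect} start from Cram\'er's change of measure. The tilted sum need not be close to Gaussian or concentrated near its mean, so the usual second step is unavailable. We use instead the leave-one-out decomposition familiar from Stein's method \cite{chen}. It bounds $B_S(x)$ by a sum of $n$ terms, each of which needs the hypothesis for only one summand. An entropy inequality then adds the terms at a cost of $\log(e/p)$, whatever the value of $n$.

\begin{Remark}[Comparison to previous results]
The Shapley--Folkman lemma bounds the duality gap of a separable optimization problem with few constraints by the non-convexity of a few of its terms \cite{aubin}. Theorem \ref{th:defect} is a probabilistic counterpart, with $\log(B_S/G_S)$ as the duality gap. Two earlier results on tails have the same flavour. Barlow, Marshall and Proschan \cite{barlow} proved that log-concavity of the tail is preserved by convolution. Keller and Klein \cite[Lemma 1.13]{keller} proved that the tail of a sum of bounded variables satisfies a log-concavity inequality after a shift by the largest range of a summand. Our theorems need neither log-concavity nor boundedness, and they do not move the threshold. We have not optimized the absolute constants or the dependence of $C_\Psi$ on $p_0$.
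\end{Remark}

\section{Tail Exponents of Weighted Sums}\label{sec:sums}

In \cite{zhang}, upper and lower tail bounds are said to match when their exponents differ by a constant factor. Matching with the Chernoff--Cram\'er bound is inherited by sums, and the factor does not grow.

\begin{Corollary}[The constant in the exponent is preserved]\label{cor:power}
Let $A>1$ and $0<a\le1$. Suppose that $X_1,\dots,X_n$ are independent and
\[
\bbP(X_j\ge y)\ge a\exp(-AI_{X_j}(y)),\qquad\forall y\in\bbR,\ 1\le j\le n.
\]
Then there is $a'>0$, depending only on $a$ and $A$, such that every $S=\sum_ju_jX_j$ with $u_j\ge0$ satisfies
\[
\bbP(S\ge x)\ge a'\exp(-AI_S(x)),\qquad\forall x\in\bbR.
\]
\end{Corollary}

By Corollary \ref{cor:class}, the statement is false for $A=1$.

\begin{Remark}
Suppose that $e^{\gamma_1t^2}\le\phi_{X_j}(t)\le e^{\gamma_2t^2}$ for $t\ge0$ and $\bbP(X_j\ge y)\ge ae^{-\beta y^2}$ for $y\ge0$. Then $I_{X_j}(y)\ge y_+^2/(4\gamma_2)$, so Corollary \ref{cor:power} applies with any $A>1\vee4\beta\gamma_2$. Since $I_S(x)\le x^2/(4\gamma_1\|u\|_2^2)$, this gives the Hoeffding-type lower bound of \cite[Theorem 3]{zhang}.
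\end{Remark}

\begin{Corollary}[A Cram\'er theorem for arbitrary weights]\label{cor:cramer}
For a real random variable $X$, the following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $I_X(y_m)/\log(1/G_X(y_m))\to1$ for every sequence $(y_m)$ with $0<G_X(y_m)\to0$.
\item $I_{S_m}(x_m)/\log(1/G_{S_m}(x_m))\to1$ whenever each $S_m$ is a finite sum of independent copies of $X$ with non-negative weights, and $0<G_{S_m}(x_m)\to0$.
\end{enumerate}
\end{Corollary}

Statement (ii) imposes no convergence or regularity on the weights, and no smoothness or steepness on a limiting cumulant generating function. Condition (i) holds vacuously when $X$ has an atom at the top of its support. The same condition was introduced by Gatzouras and Giannopoulos \cite{gatzouras} in the study of random polytopes.

\section{Sharp Tail Bounds for Specific Families}\label{sec:examples}

In each example only a one-dimensional inequality has to be checked. Summands from different families can be combined by taking the largest of their gauges. Left tails and negative weights are covered whenever $-X_j$ also satisfies the hypothesis.

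\subsection{Gamma, Beta and Nearly Log-concave Distributions}

The following fact comes from the classical comparison of a log-concave tail with an exponential one \cite{barlow}. A closely related estimate appears in \cite{brazitikos}. A proof is included in Section \ref{sec:proof-examples}.

\begin{Proposition}\label{pr:lc}
If $G_X\le\widehat G\le1$ and $\widehat G$ is log-concave, then $B_X\le e\,\rho(\widehat G)$.
\end{Proposition}

Suppose that $X$ has a density $g$ with $g\le\widehat g\le Kg$ for some log-concave $\widehat g$. The function $\widehat G(y)=1\wedge\int_y^\infty\widehat g$ is log-concave by Pr\'ekopa's theorem \cite{prekopa}, and it lies between $G_X$ and $KG_X$. Hence $D(X)\le eK$, and likewise $D(-X)\le eK$.

\begin{Corollary}\label{cor:lc}
If $X_1,\dots,X_n$ are independent and each has a density within a factor $K$ of a log-concave function in this sense, then \eqref{eq:explicit} holds for every real linear combination $S$.
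\end{Corollary}

The case $K=1$ includes uniform variables, and gamma and beta variables with parameters at least one. It also follows from the closure of log-concavity under convolution. For $K>1$ that argument gives $K^n$ where Corollary \ref{cor:lc} gives $K$.

\subsection{Chi-square Distributions and Gaussian Quadratic Forms}

The weighted and noncentral chi-square distributions are treated separately in \cite[Theorems 6 and 7]{zhang}, with the left tail covered on part of its range. The next result covers both tails on the whole line, and it allows indefinite forms.

\begin{Corollary}\label{cor:quadratic}
Let $S$ be a polynomial of degree at most two in a Gaussian vector of any dimension. Then
\[
\frac{c\,e^{-I_S(x)}}{1+I_S(x)}\le\bbP(S\ge x)\le e^{-I_S(x)},\qquad\forall x\in\bbR.
\]
\end{Corollary}

\subsection{Bernoulli and Poisson Distributions}

If $X$ has an atom of mass $q$ at the top of its support, then $G_X$ takes no value in $(0,q)$. Hence $D(X)\le1/\rho(q)$, whatever the rest of the distribution is. In particular, \eqref{eq:explicit} holds with an absolute $K$ for all weighted Rademacher sums. It also holds for the left tail of any sum of independent non-negative variables that each vanish with probability at least $1/2$. For Poisson summands we use a larger gauge.

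\begin{Corollary}\label{cor:poisson}
Every Poisson variable with mean at least one has the gauge $\Psi(p)=1\wedge9p\log^2(e/p)$. Hence every sum $S$ of independent such variables with non-negative weights satisfies $B_S\le CG_S\log^2(e/G_S)$.
\end{Corollary}

\section{Applications}\label{sec:applications}

In this section $C_\Psi\ge1$ is the constant in \eqref{eq:main}. By Theorem \ref{th:defect}, it can be taken absolute when $\Psi=1\wedge K\rho$.

\subsection{Extreme Values of Weighted Sums}

For sub-Gaussian and sub-exponential summands, \cite[Section 5.1]{zhang} finds the expected maximum of independent weighted sums up to a constant factor. We can identify the leading constant.

\begin{Theorem}\label{th:extreme}
Let $S$ be as in Theorem \ref{th:main}, with centered summands, and let $S^{(1)},\dots,S^{(k)}$ be independent copies of $S$, where $k\ge3$. Put
\[
b_k=\inf_{t>0}\frac{\log\phi_S(t)+\log k}{t},\qquad
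\ell_k=-\log\Big(C_\Psi\Psi^*\Big(\frac{\log k}{k}\Big)\Big).
\]
Then
\[
\Big(1-\frac2k\Big)\frac{\ell_k}{\log k}\,b_k\le\bbE\max_{1\le i\le k}S^{(i)}\le b_k.
\]
\end{Theorem}

If $D(X_j)\le K$ for all $j$, then $\ell_k\ge\log k-\log(CK\log^2k)$. The expected maximum is then $(1-o(1))b_k$ as $k\to\infty$, uniformly in $n$ and in the weights.

\subsection{Half-space Depth of Product Measures}

The half-space depth and the Cram\'er transform of a random vector $X\in\bbR^n$ are
\[
d(z)=\inf_{u\in\bbR^n}\bbP(\langle u,X-z\rangle\ge0),\qquad
\Lambda^*(z)=\sup_{u\in\bbR^n}\big(\langle u,z\rangle-\log\bbE e^{\langle u,X\rangle}\big).
\]
A lower bound on $d$ in terms of $\Lambda^*$ is the main step in threshold theorems for random polytopes \cite{dyer,gatzouras}. Pointwise comparisons with no dependence on the dimension are known for log-concave measures \cite{brazitikos,giannopoulos}. We obtain one for product measures, for which $\Lambda^*$ is a sum of one-dimensional functions.

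\begin{Theorem}\label{th:depth}
Let $X$ have independent coordinates, and suppose that every $X_j$ and every $-X_j$ has gauge $\Psi$. Then
\[
d(z)\le e^{-\Lambda^*(z)}\le C_\Psi\Psi^*(d(z)),\qquad\forall z\in\bbR^n.
\]
\end{Theorem}

\subsection{Signal Identification from Heterogeneous Poisson Mixtures}

Each of $k$ independent items is a signal with probability $\varepsilon\in(0,1)$ and is noise otherwise. For each item we observe $n$ independent Poisson counts. Their means are $\mu_1,\dots,\mu_n$ for noise and $\lambda_1,\dots,\lambda_n$ for a signal. Let $r$ be the smallest achievable expected fraction of misidentified items. The case $n=1$, with $\lambda_1/\mu_1$ bounded away from $1$ and $\infty$, is studied in \cite[Section 5.2]{zhang} up to a constant in the exponent.

\begin{Theorem}\label{th:signal}
Suppose that $\lambda_j\ge\mu_j\ge1$ for all $j$, and put
\[
\beta=\min_{0\le s\le1}(1-\varepsilon)^{1-s}\varepsilon^s\exp\Big(-\sum_{j=1}^n\big[(1-s)\mu_j+s\lambda_j-\mu_j^{1-s}\lambda_j^s\big]\Big).
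\]
Then $c\beta/\log^2(e/\beta)\le r\le\beta$.
\end{Theorem}

\section{Proofs of the Main Results}\label{sec:proofs}

We will use the following elementary fact. If $\bbP(X>x)=0$, then $B_X(x)=G_X(x)$, as one sees by letting $t\to\infty$.

\subsection{Three Lemmas}

Call a real random variable $Z$ \emph{balanced} if it is bounded above and $\bbE[Ze^Z]=0$. For such a variable define
\[
\kappa=-\log\bbE e^Z,\qquad d\bbQ=e^{Z+\kappa}d\bbP,\qquad h^2=\bbE\big(e^{(Z+\kappa)/2}-1\big)^2.
\]
Then $\EQ Z=0$. Jensen's inequality gives $e^\kappa=\EQ e^{-Z}\ge1$, so $\kappa\ge0$. It also gives
\begin{equation}\label{eq:hellinger}
1-h^2/2=\bbE e^{(Z+\kappa)/2}=\EQ e^{-(Z+\kappa)/2}\ge e^{-\kappa/2},\qquad\text{so that}\quad h^2\le\kappa.
\end{equation}
With $f(z)=(1-e^{-z})_+$, put
\[
H(y)=\EQ[Zf(Z-y)],\qquad M(y)=e^{-y-\kappa}H(y)=\bbE\big[Z(e^{Z-y}-1)_+\big].
\]
When $Z_1,\dots,Z_n$ are independent and balanced, we give these objects the index $j$. The sum $Z=\sum_jZ_j$ is balanced with $\kappa=\sum_j\kappa_j$. Under its measure $\bbQ$, the $Z_j$ are independent and centered. We write
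\[
Y_j=-\sum_{i\ne j}Z_i,\qquad\text{so that}\quad Z=Z_j-Y_j.
\]

\begin{Lemma}[Reduction to single summands]\label{lm:reduction}
Let $Z_1,\dots,Z_n$ be independent and balanced. Suppose that $\sigma:=\EQ|Z|\ge2$, and let $R=32\sigma$. Then $\EQ|Z_j|\le\sigma$ for all $j$, and
\[
e^{-\kappa}\le\frac{256}{R}\sum_{j=1}^n\bbE\big[M_j(Y_j)1_{\{|Y_j|\le R\}}\big].
\]
\end{Lemma}

\begin{proof}
By Jensen's inequality, $\EQ|Z_j|\le\sigma$ and $\EQ|Y_j|\le\sigma$. Since $\EQ Z_+=\sigma/2$ and $ze^{-z}\le1/e$,
\begin{equation}\label{eq:stein}
\sum_j\EQ H_j(Y_j)=\EQ[Zf(Z)]\ge\frac\sigma2-\frac1e\ge\frac\sigma4.
\end{equation}
We show that the events $\{|Y_j|>R\}$ contribute at most $\sigma/8$ to the left side.

Let $a_j=\EQ[|Z_j|(|Z_j|\wedge2\sigma)]$ and $\chi(z)=(-4\sigma)\vee(z\wedge4\sigma)$. The product $Z_j(\chi(Z_j-Y_j)-\chi(-Y_j))$ is non-negative. It is at least $|Z_j|(|Z_j|\wedge2\sigma)$ on the event $\{|Y_j|\le2\sigma\}$, which has $\bbQ$-probability at least $1/2$. Therefore
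\[
\frac12\sum_ja_j\le\sum_j\EQ[Z_j\chi(Z)]=\EQ[Z\chi(Z)]\le4\sigma^2.
\]
We have $0\le f\le1$, and $0\le f'(z)\le e^{-2\sigma}\le1/(2\sigma)$ for $|z|\ge2\sigma$. Hence $|f(z-y)-f(-y)|\le1\wedge\frac{|z|}{2\sigma}$ for all $z$ whenever $|y|>R$. For such $y$,
\[
H_j(y)=\EQ\big[Z_j(f(Z_j-y)-f(-y))\big]\le\frac{a_j}{2\sigma}.
\]
Since $\bbQ(|Y_j|>R)\le1/32$, the contribution in question is at most $\frac1{32}\cdot\frac{8\sigma^2}{2\sigma}=\sigma/8$. So \eqref{eq:stein} yields
\[
\frac R{256}=\frac\sigma8\le\sum_j\EQ\big[H_j(Y_j)1_{\{|Y_j|\le R\}}\big].
\]
Finally, the $\bbQ$-law of $(Z_i)_{i\ne j}$ has density $e^{-Y_j+\kappa-\kappa_j}$ with respect to its $\bbP$-law. The $j$th term therefore equals $e^\kappa\bbE[M_j(Y_j)1_{\{|Y_j|\le R\}}]$.
\end{proof}

\begin{Lemma}[Estimates for one summand]\label{lm:one}
Let $Z$ be balanced, $R\ge2\vee\EQ|Z|$, and $|y|\le R$. Write $m=M(y)/R$ and $v=G_Z(y)$. Then
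\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $m\le2B_Z(y)$;
\item $m\le2\kappa$.
\end{enumerate}
Suppose in addition that $0<p_0\le1/6$, and that $B_Z(z)\le1/6$ whenever $G_Z(z)<p_0$.
\begin{enumerate}[label=(\alph*),leftmargin=*,start=3]
\item If $v\le1/2$, then $m\le C\,\dfrac{h^2}{p_0}\,B_Z(y)^{1/2}\big(1\wedge e^{-(y+\kappa)/2}\big)$.
\item If $K\ge1$, $1/p_0\le144K^2$ and $B_Z(y)\le K\rho(v)$, then $m\le CKv\log(1+\kappa/v)$. The right side is read as $0$ when $v=0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Let $W=Z-y$. For $t\ge0$ and $s=t-1$, we have $\bbE e^{tW}=e^{-y-\kappa}\EQ e^{sW}$. It is thus enough to prove that $H(y)\le2R\,\EQ e^{sW}$ for every $s\ge-1$. There are three cases.
\begin{itemize}[leftmargin=*]
\item If $|s|\le1/R$, then $H(y)\le\EQ Z_+\le R/2$, while $\EQ e^{sW}\ge e^{-sy}\ge1/e$.
\item If $s>1/R$, then $Zf(W)\le(R+W)1_{\{W>0\}}\le Re^{sW}$.
\item If $-1\le s<-1/R$, use $\EQ Z=0$ to write
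\begin{equation}\label{eq:dual}
H(y)=\EQ\big[-Z(1\wedge e^{-W})\big].
\end{equation}
When $W\ge0$, the integrand is at most $Re^{-W}\le Re^{sW}$. When $W<0$, it is at most $R+|W|\le Re^{sW}$.
\end{itemize}

(b) Let $g(z)=e^{-y}\wedge e^{-z}$ and $r(z)=e^{-z}-1+z$. By \eqref{eq:dual},
\[
M(y)=e^{-\kappa}\,\EQ\big[Z(g(0)-g(Z))\big].
\]
We claim that $z(g(0)-g(z))\le(R+2)r(z)$ for all $z$. For $z\ge0$, the left side is at most $z(1-e^{-z})$. By concavity, this is at most $2\int_0^z(1-e^{-s})\,ds=2r(z)$.

For $z=-s<0$, the left side is at most $s(e^{s\wedge R}-1)$. If $s\le R$, then
\[
s(e^s-1)=s\,r(-s)+s^2\le(R+2)r(-s).
\]
The case $s>R$ follows from the case $s=R$, because $r(-s)/s$ increases. This proves the claim. Since $\EQ r(Z)=e^\kappa-1$, we get $M(y)\le(R+2)(1-e^{-\kappa})\le2R\kappa$.

(c) Put $\eta=4h/\sqrt{p_0}$. The choices $t=0$ and $t=1$ show that $B_Z(y)\le1\wedge e^{-y-\kappa}$. So if $\eta>1/8$, the assertion follows from (a). If $\eta=0$, then $Z=0$ almost surely and $m=0$.

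Assume now that $0<\eta\le1/8$, and let $T=Z+\kappa$. On $\{|T|\ge\eta\}$ we have $|e^{T/2}-1|\ge\eta/3$. Hence
\begin{equation}\label{eq:cheb}
\bbP(|T|\ge\eta)\le9h^2/\eta^2<p_0\le1/6.
\end{equation}
By the additional hypothesis, $B_Z(\eta-\kappa)\le1/6$. So there is $t\ge0$ with $\bbE e^{t(T-\eta)}\le1/4$. By \eqref{eq:cheb}, this expectation is at least $\frac56e^{-2t\eta}$, which forces $t\ge1/(2\eta)$. Jensen's inequality now gives $\bbE e^{(T-\eta)/(2\eta)}\le1$. Since $2\eta\le1/4$ and $s^2(s+1)^2e^{s/4}\le Ce^{s/2}$ for $s\ge0$, it follows that
\[
\bbE\big[T_+^2(T+\eta)^2e^{2T}\big]\le C\eta^4\,\bbE e^{T/(2\eta)}\le C\eta^4.
\]
Let $z=y+\kappa$. Since $\bbP(T\ge z)=v\le1/2$, \eqref{eq:cheb} implies $z>-\eta$. On $\{T>z\}$ we have $Z\le T_+$ and $e^T-e^z\le(T+\eta)e^T$. The Cauchy--Schwarz inequality gives
\[
M(y)\le e^{-z}\,\bbE\big[T_+(T+\eta)e^T1_{\{T>z\}}\big]\le C\eta^2e^{-z}\sqrt v.
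\]
To conclude, note that $v\le B_Z(y)$, and that $e^{-z}\le2(1\wedge e^{-z/2})$ for $z>-1/8$.

(d) If $v=0$, use (a). Otherwise let $w=\log(1+\kappa/v)$. There are again three cases.
\begin{itemize}[leftmargin=*]
\item Suppose $\kappa\le Kv$. Concavity of the logarithm gives $w\ge\frac{\kappa}{Kv}\log(1+K)$. So $Kvw\ge\kappa\log2$, and (b) applies.
\item Suppose $\kappa>Kv$ and $\log(1/v)\le20w$. Then $w\ge\log2$, and (a) gives $m\le2Kv(1+20w)\le CKvw$.
\item Suppose $\kappa>Kv$ and $\log(1/v)>20w$. Then $w\ge\log2$, $v\le1/2$, and $K<\kappa/v<v^{-1/20}$. By (c) and \eqref{eq:hellinger},
\[
m\le C\kappa K^2(2K\sqrt v)^{1/2}\le Cv^{19/20-1/8+1/4}\le Cv\le CKvw.\qedhere
\]
\end{itemize}
\end{proof}

The last lemma removes the dependence on $n$. Its proof follows the exponential-moment argument for the level-one inequality on the discrete cube \cite{talagrand96}.

\begin{Lemma}[Summation]\label{lm:entropy}
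Let $Z_1,\dots,Z_n$ be independent and balanced. Put $V_j=G_{Z_j}(Y_j)$ and $p_1=\bbP(Z\ge0)$. Then
\[
\sum_{j=1}^n\bbE\big[V_j\log(1+\kappa_j/V_j)\big]\le C\rho(p_1).
\]
\end{Lemma}

\begin{proof}
We have $p_1>0$ because $\EQ Z=0$. Realize $Z_j$ as $\sup\{y:G_{Z_j}(y)\ge U_j\}$, where $U_1,\dots,U_n$ are independent and uniform on $(0,1)$. For every $j$, the event $A=\{Z\ge0\}$ then equals $\{U_j\le V_j\}$, and $V_j$ is independent of $U_j$.

Let $w(s)=\log(1+1/s)-1/(1+s)\ge0$. Put $w_j(s)=w(s/\kappa_j)$, with $w_j=0$ if $\kappa_j=0$. Then $\int_0^vw_j=v\log(1+\kappa_j/v)$, so
\[
\bbE\big[V_j\log(1+\kappa_j/V_j)\big]=\bbE[w_j(U_j)1_A].
\]
Since $w(s)\le\log(1+1/s)\wedge s^{-2}$, the integral $C_0=\int_0^\infty(e^{w(s)/2}-1)\,ds$ is finite. A change of variables gives $\bbE e^{w_j(U_j)/2}\le1+C_0\kappa_j$. By Jensen's inequality and independence,
\[
\frac12\,\bbE\Big[\sum_jw_j(U_j)\,\Big|\,A\Big]\le\log\bbE\Big[e^{\sum_jw_j(U_j)/2}\,\Big|\,A\Big]\le\log\frac1{p_1}+C_0\kappa.
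\]
Finally, $p_1\le\bbE e^Z=e^{-\kappa}$, so $\kappa\le\log(1/p_1)$. Multiplying by $2p_1$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Gauges are preserved by non-negative scaling, so we take $u_j=1$. If $\bbP(S>x)=0$, then $B_S(x)=G_S(x)$ and there is nothing to prove. Assume that $\bbP(S>x)>0$, and write $p=\bbP(S\ge x)$.

\medskip\noindent\textbf{Step 1: We may assume that the summands are bounded above.}
The variable $X_j\wedge b$ has gauge $\Psi$. Indeed, at $y\le b$ its tail is unchanged and its Chernoff--Cram\'er bound does not increase, while at $y>b$ both vanish.

Suppose that the theorem holds for each $S^b=\sum_j(X_j\wedge b)$. Since $S^b\le S$, we get $B_{S^b}(x)\le\gamma:=C_\Psi\Psi^*(p)$. For large $b$ we have $\bbP(S^b>x)>0$, so the continuous function $t\mapsto\bbE e^{t(S^b-x)}$ tends to infinity with $t$. The sets $\{t\ge0:\bbE e^{t(S^b-x)}\le\gamma\}$ are then non-empty and compact, and they decrease in $b$. At a common point $t$, monotone convergence gives $\bbE e^{t(S-x)}\le\gamma$, as required.

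\medskip\noindent\textbf{Step 2: Choice of the tilt.}
If $p>p_0$, then $B_S(x)\le1\le6\Psi(p)$. Assume from now on that $p\le p_0$.

Let $\Lambda=\log\phi_S$. On $(0,\infty)$, the derivative $\Lambda'$ is continuous and at most $\operatorname{ess\,sup}S<\infty$. It tends to $\operatorname{ess\,sup}S>x$ as $t\to\infty$. Hence there is $t>0$ with $t(\Lambda'(t)-x)=4$. Put
\[
Z_j=t\Big(X_j-\frac{\bbE[X_je^{tX_j}]}{\bbE e^{tX_j}}\Big).
\]
These variables are independent and balanced, and they have gauge $\Psi$. Their sum satisfies $t(S-x)=Z+4$. Therefore
\begin{equation}\label{eq:tilt}
B_S(x)\le e^{4-\kappa},\qquad p=\bbP(Z\ge-4)\ge\bbP(Z\ge0)=p_1.
\end{equation}
It remains to bound $e^{-\kappa}$. If $\sigma=\EQ|Z|\le2$, then $\bbQ(|Z|\le4)\ge1/2$, and
\[
p\ge e^{-\kappa}\,\EQ\big[e^{-Z}1_{\{|Z|\le4\}}\big]\ge\tfrac12e^{-\kappa-4}.
\]
In this case $B_S(x)\le2e^8p$, and we are done.

\medskip\noindent\textbf{Step 3: The case $\sigma>2$.}
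Let $R=32\sigma$ and $m_j=R^{-1}M_j(Y_j)1_{\{|Y_j|\le R\}}$. By Lemma \ref{lm:reduction},
\begin{equation}\label{eq:start}
e^{-\kappa}\le256\sum_j\bbE m_j.
\end{equation}
By the definition of $p_0$, each $Z_j$ satisfies the additional hypothesis of Lemma \ref{lm:one}. Set
\[
K=\frac{\Psi^*(p)}{\rho(p)}=\sup_{p\le q\le1}\frac{\Psi(q)}{\rho(q)}\ge1.
\]
Letting $q\downarrow p_0$ shows that $K\ge1/(6\rho(p_0))\ge1/(12\sqrt{p_0})$. Thus $1/p_0\le144K^2$. We now split each term of \eqref{eq:start} according to the size of $V_j=G_{Z_j}(Y_j)$.

\begin{itemize}[leftmargin=*]
\item On $\{V_j\ge p\}$, we have $B_{Z_j}(Y_j)\le\Psi(V_j)\le K\rho(V_j)$. Lemma \ref{lm:one}(d), Lemma \ref{lm:entropy} and \eqref{eq:tilt} give
\begin{equation}\label{eq:bulk}
\sum_j\bbE\big[m_j1_{\{V_j\ge p\}}\big]\le CK\rho(p_1)\le CK\rho(p)=C\Psi^*(p).
\end{equation}
\item On $\{V_j<p\}$, we have $V_j\le1/2$ and $B_{Z_j}(Y_j)\le\Psi^*(p)$. By independence and \eqref{eq:hellinger},
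\[
\bbE e^{-(Y_j+\kappa_j)/2}=e^{-\kappa/2}\prod_{i\ne j}(1-h_i^2/2).
\]
Lemma \ref{lm:one}(c) therefore gives
\[
\sum_j\bbE\big[m_j1_{\{V_j<p\}}\big]\le\frac C{p_0}\sqrt{\Psi^*(p)e^{-\kappa}}\ \sum_j\frac{h_j^2}2\prod_{i\ne j}\Big(1-\frac{h_i^2}2\Big).
\]
The last sum is at most one. It is the probability of exactly one success in independent trials with success probabilities $h_j^2/2$.
\end{itemize}
Together with \eqref{eq:start}, these bounds give
\[
e^{-\kappa}\le C\Psi^*(p)+\frac C{p_0}\sqrt{\Psi^*(p)e^{-\kappa}}.
\]
Hence $e^{-\kappa}\le Cp_0^{-2}\Psi^*(p)$, and the theorem follows from \eqref{eq:tilt}. \qed

\subsection{Proof of Theorem \ref{th:defect}}

We may assume that $K=\max_jD(X_j)$ is finite. The summands have the gauge $\Psi=1\wedge K\rho$, for which $\Psi^*=\Psi$. Also $K\rho(p_0)=1/6$, so $1/p_0\le144K^2$.

Follow the preceding proof. Step 1 preserves the constant, and the constants in Step 2 are absolute. In Step 3, the inequality $B_{Z_j}(Y_j)\le K\rho(V_j)$ now holds for every value of $V_j$. So no splitting is needed, and \eqref{eq:bulk} holds without the indicator. This gives $B_S(x)\le CK\rho(p)$, which is the first assertion.

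For \eqref{eq:explicit}, we may assume that $b:=B_S(x)/(CK)$ is positive. Since $b\le\rho(p)\le2\sqrt p$, we have $\log(e/p)\le\log(4e/b^2)\le3\log(e/b)$. Hence $p\ge b/(3\log(e/b))$, which is the stated lower bound. \qed

\subsection{Proof of Theorem \ref{th:optimal}}

For $0<q\le1$, let $r_q=1\wedge2\Psi(q)$. Given a large integer $N$, define a finitely supported variable $X(q)$ with values in $\{0,-1,-N,-N^2,\dots\}$ by
\[
\bbP(X(q)=0)=q,\qquad\bbP(X(q)\ge-N^i)=1\wedge2^ir_q,\quad i\ge0.
\]
Write $G$ and $B$ for its tail and its Chernoff--Cram\'er bound. The choice $t=N^{-i-1/2}$ gives
\[
B(-N^i)\le e^{1/\sqrt N}G(-N^i)+e^{-(N-1)/\sqrt N}\le\tfrac32G(-N^i)
\]
for all $i\ge0$, provided that $N$ is large enough in terms of $q$. If $a<a'$ are consecutive support points, then $G(a)\le2\Psi(G(a'))$ by construction. So for $a<y\le a'$,
\[
B(y)\le B(a)\le3\Psi(G(a'))=3\Psi(G(y)).
\]
At all other $y$, we have $B(y)=G(y)\in\{0,1\}$. Thus $B\le3\Psi(G)$ everywhere.

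Fix $q\in[p,1/2]$, and let $k=\lfloor\log p/\log q\rfloor\ge1$. Let $S$ be the sum of $k$ copies of $X(q)$ and one copy of $X(p/q^k)$, all independent. Then $S$ takes non-positive integer values, and $\bbP(S=0)=p$. We have
\[
r_q-q\ge\frac{\Psi(q)}2,\qquad k\ge\frac{\log(1/p)}{2\log(1/q)}\ge\frac{\log(e/p)}{2\log(e/q)}.
\]
Consequently,
\[
p':=\bbP(S=-1)\ge kp\,\frac{r_q-q}q\ge\frac{\rho(p)\Psi(q)}{4\rho(q)}.
\]
Let $x=-1+\delta$ with $0<\delta<1$, so that $\bbP(S\ge x)=p$. For every $t\ge0$, the weighted arithmetic--geometric mean inequality gives
\[
\bbE e^{t(S-x)}\ge\delta\,pe^{t(1-\delta)}+(1-\delta)\,p'e^{-t\delta}\ge p^\delta(p')^{1-\delta}.
\]
Hence $B_S(x)\ge p'/2$ for small $\delta$.

For $q\ge1/2$ we have $\Psi(q)/\rho(q)\le2\Psi(1/2)/\rho(1/2)$. So the supremum of $\Psi/\rho$ over $[p,1/2]$ is at least half of its supremum over $[p,1]$. A nearly optimal $q\in[p,1/2]$ therefore gives $B_S(x)\ge\Psi^*(p)/20$. \qed

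\subsection{Proofs of Corollaries \ref{cor:power} and \ref{cor:cramer}}

For Corollary \ref{cor:power}, let $\theta=1/A$. The summands have the gauge $\Psi(p)=1\wedge(p/a)^\theta$. For $q\ge p$ and $s=\log(q/p)$,
\[
\frac{\rho(p)}{\rho(q)}\Psi(q)\le(p/a)^\theta e^{-(1-\theta)s}(1+s)\le\frac{(p/a)^\theta}{1-\theta}.
\]
Theorem \ref{th:main} gives $B_S\le C_\Psi(1-\theta)^{-1}(G_S/a)^\theta$, which is the claim.

In Corollary \ref{cor:cramer}, statement (i) is the special case of (ii) with one summand. Conversely, assume (i) and fix $A>1$. There is $a\in(0,1]$ such that $G_X(y)\ge e^{-AI_X(y)}$ whenever $G_X(y)<a$. Hence $G_X\ge ae^{-AI_X}$ everywhere. By Proposition \ref{pr:chernoff} and Corollary \ref{cor:power},
\[
I_{S_m}(x_m)\le\log(1/G_{S_m}(x_m))\le AI_{S_m}(x_m)+\log(1/a').
\]
Let $m\to\infty$ and then $A\downarrow1$. \qed

\subsection{Proofs of Proposition \ref{pr:lc} and Corollaries \ref{cor:quadratic} and \ref{cor:poisson}}\label{sec:proof-examples}

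\noindent\textbf{Proposition \ref{pr:lc}.}
The claim at $y$ is immediate if $\bbP(X>y)=0$ or $\widehat G(y)=1$. Otherwise write $\widehat G(y)=e^{-L}$ with $0<L<\infty$. The point $y$ is interior to $\{\widehat G>0\}$, so $\log\widehat G$ has a supporting line there. This gives $G_X(z)\le e^{-L-\lambda(z-y)}$ for all $z$. Here $\lambda>0$, since $G_X(z)\to1$ as $z\to-\infty$.

Thus $\lambda(X-y)+L$ is stochastically dominated by a standard exponential variable. Taking $t=s\lambda$ with $s=L/(1+L)$, we get
\[
B_X(y)\le\frac{e^{-sL}}{1-s}\le e(1+L)e^{-L}=e\,\rho(\widehat G(y)).
\]

\medskip\noindent\textbf{Corollary \ref{cor:quadratic}.}
After diagonalization, $S$ is a constant plus a sum, with non-negative weights, of independent variables of the forms $\xi$, $-(\xi+\mu)^2$ and $(\xi+\mu)^2$. Here $\xi\sim N(0,1)$ and $\mu\ge0$. The first two are concave functions of $\xi$. Their tails are log-concave by Pr\'ekopa's theorem, so they have $D\le e$. By Theorem \ref{th:defect}, it suffices to show that $X=(\xi+\mu)^2$ has $D(X)\le22$.

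If $y<(\mu+2)^2$, then $G_X(y)\ge\bbP(\xi\ge2)>0.022$, so $\rho(G_X(y))>1/10$ and the required inequality holds. Now let $y=(\mu+r)^2$ with $r\ge2$. For $0<\delta\le1$ and $t=(1-\delta)/2$,
\[
\bbE e^{t(X-y)}=\delta^{-1/2}\exp\Big(-\frac{r^2}2+\frac12\Big((\mu+r)\sqrt\delta-\frac\mu{\sqrt\delta}\Big)^2\Big).
\]
Take $\delta=\frac\mu{\mu+r}\vee r^{-2}$. If the first term is the maximum, the square vanishes. Otherwise $\mu/(\mu+r)\le1/4$, and the square is at most $(\mu+r)^2/r^2\le16/9$. In both cases $B_X(y)\le e\,re^{-r^2/2}$.

On the other hand, $G_X(y)\ge\bbP(\xi\ge r)\ge e^{-r^2/2}/(4r)$. Hence $\rho(G_X(y))\ge re^{-r^2/2}/8$, and $D(X)\le8e<22$.

\medskip\noindent\textbf{Corollary \ref{cor:poisson}.}
Let $X$ be Poisson with mean $\mu\ge1$. The sequence $(G_X(k))_{k\in\mathbb Z}$ is log-concave, being the tail sequence of a log-concave mass function. Let $\widehat G\ge G_X$ be its log-linear interpolation.

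There is nothing to check for $y\le0$. Let $k-1<y\le k$ with $k\ge1$, and put $v=G_X(y)=G_X(k)$. The Chernoff--Cram\'er bound at $t=1$ gives $k\le(e-1)\mu+\log(1/v)$. Since $\bbP(X=k-1)=(k/\mu)\bbP(X=k)$,
\[
\widehat G(y)\le G_X(k-1)\le(1+k/\mu)v\le3v\log(e/v).
\]
Proposition \ref{pr:lc} now yields $B_X(y)\le e\,\widehat G(y)\log(e/v)\le9v\log^2(e/v)$.

The function $p\log^2(e/p)$ increases on $[0,1/e]$ and is at least one on $[1/e,1]$, so $\Psi$ is a gauge. The ratio $\Psi/\rho$ is non-increasing, so $\Psi^*=\Psi$, and Theorem \ref{th:main} applies. \qed

\subsection{Proof of Theorem \ref{th:extreme}}

Each summand has a gauge, so it has a finite exponential moment of some positive order. Hence $b_k<\infty$. Centering gives $\log\phi_S\ge0$, and so $b_k\ge0$. The upper bound follows from $\exp(t\,\bbE\max_iS^{(i)})\le k\phi_S(t)$.

The expected maximum is non-negative, so for the lower bound we may assume that $\ell_k>0$. Note also that $\ell_k\le\log k$. Let $p=(\log k)/k$ and $x_p=\sup\{x:G_S(x)\ge p\}$. For $x>x_p$, Theorem \ref{th:main} gives $I_S(x)\ge\ell_k$. So for each $0<\ell<\ell_k$ there is $t>0$ with
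\[
x\ge\frac{\log\phi_S(t)+\ell}t\ge\frac\ell{\log k}\,b_k.
\]
Thus $x_p\ge\ell_kb_k/\log k$.

Let $A=\{\max_{i<k}S^{(i)}\ge x_p\}$. Since $G_S(x_p)\ge p$, we have $\bbP(A^c)\le(1-p)^{k-1}\le2/k$. Moreover $\max_iS^{(i)}\ge x_p1_A+S^{(k)}1_{A^c}$, and the last term has mean zero by independence. This proves the lower bound. \qed

\subsection{Proof of Theorem \ref{th:depth}}

For $u\in\bbR^n$, the variable $\langle u,X\rangle$ is a sum, with weights $|u_j|$, of independent variables $\pm X_j$ that have gauge $\Psi$. Writing $p_u=\bbP(\langle u,X-z\rangle\ge0)$, we obtain
\[
p_u\le B_{\langle u,X\rangle}(\langle u,z\rangle)\le C_\Psi\Psi^*(p_u).
\]
Take the infimum over $u$. The middle term becomes $e^{-\Lambda^*(z)}$. The right side becomes $C_\Psi\Psi^*(d(z))$, because $\Psi^*$ is continuous and non-decreasing. \qed

\subsection{Proof of Theorem \ref{th:signal}}

Let $P_0$ and $P_1$ be the mass functions of the count vector $N=(N_1,\dots,N_n)$ under noise and under signal. The Bayes rule is optimal for each item, so
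\[
r=\sum_y\min\{(1-\varepsilon)P_0(y),\,\varepsilon P_1(y)\}.
\]
The inequality $a\wedge b\le a^{1-s}b^s$ gives $r\le\beta$.

Now let $N\sim P_0$, and let $\zeta$ be an independent standard exponential variable. Put
\[
S=\zeta+\log\frac{\varepsilon P_1(N)}{(1-\varepsilon)P_0(N)}=\zeta+\sum_jN_j\log\frac{\lambda_j}{\mu_j}+\text{constant}.
\]
Conditioning on $N$ shows that $p:=\bbP(S\ge0)=r/(1-\varepsilon)$. Since $\phi_\zeta(s)\ge1$ for $0\le s<1$ and $\phi_\zeta(s)=\infty$ for $s\ge1$, we also have $B_S(0)\ge\beta/(1-\varepsilon)$.

Each $N_j$ has the gauge of Corollary \ref{cor:poisson}, and so does $\zeta$ by Proposition \ref{pr:lc}. Theorem \ref{th:main} gives
\[
\beta\le C(1-\varepsilon)\,p\log^2(e/p)\le Cr\log^2(e/r).
\]
In particular $\beta\le C\sqrt r$, so $\log(e/r)\le C\log(e/\beta)$. Substituting this into the last display gives $r\ge c\beta/\log^2(e/\beta)$. \qed

\end{document}
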